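# The Sharp Worst-Case Exponent for Parameter Estimation of Switched Hammerstein Systems with Diminishing Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the convergence rate of the Recursive Least Squares (RLS) algorithm for switched Hammerstein systems with an observed, exogenous switching law. The noise is a possibly unbounded martingale difference sequence, with conditional variance bounded below and a bounded conditional moment of order greater than two. Two cases are treated.

i) For a nondegenerate i.i.d. input and an exponentially stable system, the squared estimation error is $O(\log\log t/t)$.

ii) Suppose the nonlinearities are polynomials of degree at most $r$, there are $q$ input lags, and a dither of amplitude $k^{-\epsilon/2}$ is added to a bounded adaptive control. If the subsystem is active a positive fraction of the time and the output grows at most polynomially, RLS is strongly consistent for every $\epsilon<1/r$. If, moreover, the noise is uniformly nonatomic or the switching is, for instance, periodic, the squared error is $O(\log t/t^{\alpha^*})$, where
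$$\alpha^*=\frac{(1-r\epsilon)^q}{(1-(r-1)\epsilon)^{q-1}}.$$
For $0<\epsilon<1/r$, no estimator improves this exponent in the worst case over systems and controls. When $q\ge2$, the logarithm cannot be removed for RLS.

## 1 Introduction

In a switched system, the data used to identify one subsystem are partly produced while other subsystems are running. The excitation of each subsystem is therefore hard to quantify, especially when the input is chosen by a controller and contains only a vanishing probing signal.

For Hammerstein systems without switching, consistency was established with stochastic inputs in [2], and in [3] with the diminishing excitation technique of [4]. Zhang and Chen [1] extended these results to arbitrary observed switching among $J$ subsystems with $p$ output lags and $q$ input lags. Assuming bounded noise and a uniform contraction condition, they state the squared error bound $O(\log t/t)$ for i.i.d. inputs. For a bounded control with a dither of amplitude $k^{-\epsilon/2}$ they state $O(\log t/t^\alpha)$, where
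$$\tfrac12<\alpha\le 1-(Jp+q)r\epsilon .$$
They leave unbounded noise as a problem.

Later work on observed switching includes almost sure rates for Markov jump linear systems [5], finite-sample bounds for autonomous switched linear systems [6], and risk bounds for nonlinear systems with i.i.d. switching [7]. For systems without switching, the small-ball method of [8] has been applied to linear systems under general bounded policies [9] and to analytic systems under analytic policies [10]. Subexponentially growing systems are treated in [11]. To our knowledge, the exponent of [1] has not been improved, and no matching lower bound has been given.

We keep the algorithm of [1] and consider its two cases.

i) For i.i.d. inputs we allow unbounded noise and prove consistency under subexponential growth of the regressors. Under exponential stability we obtain the rate $\log\log t/t$ (Theorem 1). This part uses standard tools.

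ii) Our main results concern diminishing excitation. We bound the information from below for every switching law and every nonincreasing dither amplitude, under a growth condition on the regressors. Under the conditions in the abstract, the admissible range grows from $\epsilon<1/(2(Jp+q)r)$ to $\epsilon<1/r$, and the exponent becomes $\alpha^*$, which depends on neither $J$ nor $p$ (Theorem 2). A periodically switched example shows that the exponent and the threshold $1/r$ are sharp, as is the logarithm for RLS when $q\ge2$ (Theorem 3).

The main new tool is an estimate of how much of the earlier dither a bounded control can cancel through a polynomial. Two of our hypotheses, on the noise variance and on the frequency of the subsystem, are absent from [1]. Remark 1 shows that the statements of [1] fail without conditions of this kind.

Sections 2 and 3 describe the system and the algorithm. Section 4 contains the results, Section 5 an example, and Section 6 some remaining questions. The longer proofs are in the Appendix.

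## 2 Problem Formulation

Let $\lambda_k\in\{1,\dots,J\}$ be the subsystem operating at time $k$. The sequence $\{\lambda_k\}$ is deterministic and observed. A random sequence independent of the noise and the dither is covered by conditioning on it.

Let $g=(g_1,\dots,g_r)^\top$ be known basis functions and $G_j=\sum_l c_l^{(j)}g_l$. We use the regression model analyzed in [1]:
$$y_{k+1}=-\sum_{d=1}^p a_d^{(\lambda_k)}y_{k+1-d}+\sum_{d=1}^q b_d^{(\lambda_k)}G_{\lambda_k}(u_{k+1-d})+\xi_{k+1},\qquad k\ge0. \tag{1}$$
Here $p,q,r\ge1$. For $k\le0$ we set $y_k=\xi_k=0$, and for $k<0$ we set $u_k=0$ and $\lambda_k=1$. Put $h=\max(p,q)$ and $D=p+qr$.

Fix a subsystem $j$ that operates infinitely often, at times $k_1<k_2<\cdots$. We wish to estimate the vector $\theta\in\mathbb R^D$ with entries $-a_d^{(j)}$ and $b_d^{(j)}c_l^{(j)}$.

## 3 Estimation Algorithm

Set $e_t=\xi_{k_t+1}$ and
$$\varphi_t=\big[y_{k_t}\ \cdots\ y_{k_t-p+1}\ \ g(u_{k_t})^\top\ \cdots\ g(u_{k_t-q+1})^\top\big]^\top .$$
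Then $y_{k_t+1}=\theta^\top\varphi_t+e_t$. Given a deterministic $\theta_0$ and $V_0=v_0I$ with $\log v_0>1$, the RLS algorithm is
$$V_t=V_{t-1}+\varphi_t\varphi_t^\top,\qquad \theta_t=\theta_{t-1}+V_t^{-1}\varphi_t\,(y_{k_t+1}-\theta_{t-1}^\top\varphi_t).$$
Its error $\tilde\theta_t=\theta_t-\theta$ satisfies
$$V_t\tilde\theta_t=S_t,\qquad S_t=V_0\tilde\theta_0+\sum_{i\le t}\varphi_ie_i. \tag{2}$$
We write $L_t=\log\lambda_{\max}(V_t)$.

The *word* of visit $i$ is $(\lambda_{k_i-q+1},\dots,\lambda_{k_i-1})$. There are at most $J^{q-1}$ words. Grouping visits by their words is a variant of the "intrinsic switch" device of [1].

## 4 Convergence Analysis

Let $\{\varepsilon_k\}$ be i.i.d. and independent of $\{\xi_k\}$. Put $\mathcal F_k=\sigma\{\xi_i,\varepsilon_i:i\le k\}$ and $\mathcal G_k=\mathcal F_{k-1}\vee\sigma(\xi_k)$. The letters $c,C$ denote positive constants that may change from line to line. Each result specifies which of the following assumptions it uses.

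**(A1)** There are constants $\nu,K>0$ and $\beta\in(2,4]$ such that, almost surely,
$$E[\xi_{k+1}|\mathcal F_k]=0,\qquad E[\xi_{k+1}^2|\mathcal F_k]\ge\nu,\qquad E[|\xi_{k+1}|^\beta|\mathcal F_k]\le K .$$

**(A2)** The noise is uniformly nonatomic. That is, for each $\pi>0$ there is $\rho>0$ such that, for all $k$, the conditional law of $\xi_{k+1}$ given $\mathcal F_k$ a.s. gives mass at most $\pi$ to every interval of length $2\rho$.

**(A3)** $u_k=\varepsilon_k$, $E\|g(u_0)\|^\beta<\infty$, and $g(u_0)$ has a positive definite covariance matrix.

**(A3′)** $g_l(x)=x^l$ and $u_k=u_k^c+\sigma_k\varepsilon_k$. The control $u_k^c$ is $\mathcal G_k$-measurable, with $\sup_k|u_k^c|<\infty$ a.s. The law of $\varepsilon_k$ has no atoms, and $|\varepsilon_k|\le\bar\varepsilon$. The amplitudes $\sigma_k\in(0,1]$ are deterministic and nonincreasing.

**(A4)** The impulse response of the autoregressive part of (1), from time $n$ to time $k\ge n$, is bounded by $C\varrho^{k-n}$ for some $\varrho\in(0,1)$.

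Condition (A2) holds for any i.i.d. noise without atoms. The two input hypotheses of [1] imply (A3) and (A3′), respectively, and its contraction condition implies (A4).

If $k_t=O(t)$ and the impulse response is merely bounded by a polynomial in $k$, then $L_t=O(\log t)$ a.s. in both cases. Indeed, $\xi_k$ and $g(u_k)$ are $O(k)$ a.s.

**Remark 1** In [1] the only nondegeneracy condition on the noise is $k^{-1}\sum_{i\le k}\xi_i^2\to R>0$. This is not sufficient. Take $p=r=1$, $q=2$, and two alternating subsystems, both equal to $y_{k+1}=u_k+\xi_{k+1}$. Let $\xi_k$ be independent random signs for odd $k$ and zero for even $k$. At even times $y_k=u_{k-1}$, so for the subsystem operating then, $(1,0,-1)\tilde\theta_t$ never changes.

Likewise, a rate in $t$ under diminishing excitation requires a condition on $k_t$. If $k_t=2^t$ and $\sigma_k=k^{-\epsilon/2}$ with $\epsilon>0$, then $\sum_t\sigma_{k_t}^{2r}<\infty$, and the argument for Theorem 3, part 3), excludes consistency.

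We use the following result of Lai and Wei [12], in the form of [4, Theorem 4.1], applied to the filtration $\{\mathcal F_{k_t}\}$.

**Lemma 1** *If (A1) holds and each $u_k$ is $\mathcal F_k$-measurable, then $\|\tilde\theta_t\|^2=O(L_t/\lambda_{\min}(V_t))$ a.s.*

The next lemma is an almost sure version of the small-ball and covering argument of [8]. It matters below that the scales $\rho_i$ may depend on the direction $\delta$.

**Lemma 2** *Let each $u_k$ be $\mathcal F_k$-measurable, let $\Lambda_t\uparrow\infty$ be deterministic, and let $c,\pi>0$. Suppose that for every unit vector $\delta$ there are numbers $\rho_i\in[0,1]$ with $\sum_{i\le t}\rho_i^2\ge\Lambda_t$ for all $t$ and*
$$P\big(|\delta^\top\varphi_i|\ge c\rho_i\,\big|\,\mathcal F_{k_i-h}\big)\ge\pi,\qquad i>h .$$
*Then $\liminf_t\lambda_{\min}(V_t)/\Lambda_t>0$ a.s. on the event $\{L_t=o(\Lambda_t)\}$.*

*Proof* Put $t_n=\min\{t:\Lambda_t\ge n+h\}$ and $a=\pi/(4h)$. Fix $\delta$ and let $A_i=\{|\delta^\top\varphi_i|\ge c\rho_i\}$. Some residue class $I$ modulo $h$ in $(h,t_n]$ has $\sum_I\rho_i^2\ge n/h$. For $i\in I$, the earlier events of the class belong to $\mathcal F_{k_i-h}$, and
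$$E[\exp(-\rho_i^21_{A_i})|\mathcal F_{k_i-h}]\le \exp(-\pi\rho_i^2/2).$$
Hence $E\exp(-\sum_I\rho_i^21_{A_i})\le e^{-2an}$, and Markov's inequality gives
$$P(\delta^\top V_{t_n}\delta\le c^2an)\le e^{-an}.$$

The unit sphere has an $e^{-an/(2D)}$-net with at most $3^De^{an/2}$ points. By the Borel–Cantelli lemma, a.s. for all large $n$ every point of the net satisfies $\delta^\top V_{t_n}\delta>c^2an$. Therefore, for $t\ge t_n$,
$$\lambda_{\min}(V_t)^{1/2}\ge c\sqrt{an}-e^{-an/(2D)+L_t/2}.$$
Take $n=\lfloor\Lambda_t\rfloor-h$. ∎

**Lemma 3** *Let $\mathcal A_0\subset\dots\subset\mathcal A_n$ be $\sigma$-algebras, and let $W_a$ be $\mathcal A_a$-measurable vectors with $E[\|W_a\|^2|\mathcal A_0]\le K$. Suppose that, given $\mathcal A_{a-1}$, the vector $W_a$ has covariance at least $\nu I$ and centered $\beta$th moment at most $K$. Then there are $c,\pi>0$, depending only on $n,K,\nu,\beta$, such that*
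$$P\Big(\Big|Z+\sum_{a=1}^n\delta_a^\top W_a\Big|\ge c\|\delta\|\ \Big|\ \mathcal A_0\Big)\ge\pi$$
*for every deterministic $\delta=(\delta_1,\dots,\delta_n)$ and every $\mathcal A_0$-measurable $Z$.*

*Proof* Let $v$ be a unit vector and $X$ be $\mathcal A_{a-1}$-measurable. If $X+v^\top W_a$ has conditional mean $m$, its conditional second moment is at least $\nu+m^2$, and its conditional $L^\beta$ norm is at most $K^{1/\beta}+|m|$. The Paley–Zygmund inequality gives constants $c_0,\pi_0>0$ with
$$P(|X+v^\top W_a|\ge c_0\,|\,\mathcal A_{a-1})\ge\pi_0 .$$

For $\eta\in(0,1)$, choose $a$ maximizing $\eta^{-a}\|\delta_a\|$. Then $\|\delta_a\|\ge\eta^n\|\delta\|/\sqrt n$, and $\|\delta_b\|\le\eta\|\delta_a\|$ for $b>a$. Given $\mathcal A_0$, the sum up to index $a$, including $Z$, has modulus at least $c_0\|\delta_a\|$ with probability at least $\pi_0$. For small $\eta$, Chebyshev's inequality shows that the remaining sum exceeds $c_0\|\delta_a\|/2$ in modulus with probability at most $\pi_0/2$. ∎

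Suppose that (A3) holds, or that (A3′) holds with a deterministic bound on the inputs. Iterating (1) at most $h$ times gives, for $k\ge h$ and $k-h<n\le k$,
$$y_n=\bar y_n+Y_n,\qquad E[Y_n^2|\mathcal F_{k-h}]\le C, \tag{3}$$
where $\bar y_n$ is $\mathcal F_{k-h}$-measurable and $Y_n-\xi_n$ is $\mathcal F_{n-1}$-measurable. This decomposition does not require stability.

### 4.1 Case I: An i.i.d. Input

**Theorem 1** *Assume (A1) and (A3).*

*1) On the event $\{L_t=o(t)\}$ we have $\|\tilde\theta_t\|^2=O(L_t/t)\to0$ a.s.*

*2) If (A4) also holds, then*
$$\limsup_{t\to\infty}\frac{t\,\|\tilde\theta_t\|^2}{\log\log t}<\infty\quad\text{a.s.}$$
*If, in addition, the noise is i.i.d., this upper limit is a.s. positive.*

*Proof* 1) For $k=k_i$, apply Lemma 3 to
$$Y_{k-h+1},\ g(u_{k-h+1}),\ \dots,\ Y_k,\ g(u_k)$$
and the $\sigma$-algebras $\mathcal F_{k-h}\subset\mathcal G_{k-h+1}\subset\mathcal F_{k-h+1}\subset\dots\subset\mathcal F_k$. This verifies the hypothesis of Lemma 2 with $\rho_i=1$ and $\Lambda_t=t$. Lemma 1 gives the assertion.

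2) Put $\zeta_k=1+\xi_k^2+\|g(u_k)\|^2$. By (A4),
$$\|\varphi_i\|^2\le C\sum_{n\ge0}\varrho^n\zeta_{k_i-n},$$
so $\sup_iE\|\varphi_i\|^\beta<\infty$. By the von Bahr–Esseen inequality, the martingale
$$\sum_{i\le t} i^{-1}\big(\zeta_{k_i-n}-E[\zeta_{k_i-n}|\mathcal F_{k_i-n-1}]\big)$$
is bounded in $L^{\beta/2}$, uniformly in $n$. Doob's inequality and summation by parts give $E\sup_tt^{-1}\sum_{i\le t}\zeta_{k_i-n}\le C$. Summing over $n$ shows that $\sum_{i\le t}\|\varphi_i\|^2=O(t)$ a.s. Together with the proof of 1), this shows that all eigenvalues of $V_t$ have order $t$.

Let $X_i$ be a coordinate of $\varphi_ie_i$. These are martingale differences with bounded $\beta$th moments, and their conditional variances sum to $O(t)$. Fix $a\in(1/\beta,1/2)$. Then
$$\sum_iP(|X_i|>i^a)<\infty,\qquad \sum_ii^{-1/2}E\big[|X_i|1_{|X_i|>i^a}\big]<\infty .$$
Thus truncating $X_i$ at $i^a$ and recentering changes the partial sums by $o(\sqrt t)$ a.s.

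Fix an integer $N$, and consider the event that the variance sums are at most $Nt$ for all $t$. By Freedman's inequality [13], the probability that this event occurs and the truncated martingale exceeds $2\sqrt{N2^n\log n}$ in modulus by time $2^n$ is at most $n^{-2+o(1)}$. Hence $\|S_t\|^2=O(t\log\log t)$ a.s., and (2) gives the upper bound.

For i.i.d. noise, the lower bound follows from (2) and the Hartman–Wintner theorem applied to $\sum_ig_1(u_{k_i})e_i$. ∎

### 4.2 Case II: A Bounded Adaptive Control with Diminishing Excitation

Put $s_i=\sigma_{k_i}$. For $z\in[0,1]^n$, $s\in(0,1]$ and a finite set $I$ of visits, define
$$F_z(s)=s^r\prod_{l:\ z_l\ge s}z_l,\qquad H_n(I)=\inf_{z\in[0,1]^n}\sum_{i\in I}F_z(s_i)^2. \tag{4}$$

The function $F_z$ describes the excitation left after cancellation. One dither value gives excitation of size at least $s^r$. A later input can cancel it only after $s$ has fallen below some threshold $z_l$, and the fresh dither in that input then leaves a fraction $z_l$ uncancelled. The next lemma shows that no bounded control can do more.

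**Lemma 4** *Assume (A1) and (A3′), with $|u_k|\le U$ for a constant $U$. There are $c,\pi>0$ with the following property. For every unit vector $\delta$ and every word $w$ there is $z\in[0,1]^{q-1}$ such that*
$$P\big(|\delta^\top\varphi_i|\ge cF_z(s_i)\,\big|\,\mathcal F_{k_i-h}\big)\ge\pi$$
*for all visits $i>h$ with word $w$. Under (A2), $z$ can be chosen independently of $w$.*

*Proof* See the Appendix. ∎

For $0\le\epsilon<1/r$, put
$$\gamma=\frac{1-r\epsilon}{1-(r-1)\epsilon},\qquad \alpha^*=(1-r\epsilon)\gamma^{q-1}.$$
If positive numbers $m_l$ satisfy $m_l=m_{l+1}^\gamma$, then $m_{l+1}^{1-r\epsilon}m_l^{-\epsilon}=m_l^{1-r\epsilon}$. Consequently,
$$m_l^{1-r\epsilon}\,(m_1\cdots m_{l-1})^{-\epsilon}=m_1^{1-r\epsilon}\quad\text{for every }l. \tag{5}$$

**Lemma 5** *Suppose $s_i\ge c_0i^{-\epsilon/2}$ with $c_0>0$ and $0\le\epsilon<1/r$. If $I\subset\mathbb N$ has positive lower density, then for each $n\ge0$ and all large $t$,*
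$$H_n(I\cap[1,t])\ge c\,t^{(1-r\epsilon)\gamma^n}.$$

*Proof* Put $m_l=t^{\gamma^{n+1-l}}$ for $1\le l\le n+1$. Order the entries of $z$ decreasingly and set $z_{n+1}=0$. Let $l$ be the first index with $z_l<c_0m_l^{-\epsilon/2}$. For $i\le m_l$ we have $s_i>z_l$, so
$$F_z(s_i)^2\ge s_i^{2r}(z_1\cdots z_{l-1})^2\ge c\,m_l^{-r\epsilon}(m_1\cdots m_{l-1})^{-\epsilon}.$$
At least $cm_l$ such indices belong to $I$. Now use (5). ∎

Let $I_w$ be the set of visits with word $w$, and define
$$\Lambda_t=\begin{cases}H_{q-1}(\{1,\dots,t\})&\text{if (A2) holds},\\[2pt] \sum_wH_{q-1}(I_w\cap[1,t])&\text{otherwise.}\end{cases}$$

**Theorem 2** *Assume (A1) and (A3′).*

*1) Almost surely on the event $\{L_t=o(\Lambda_t)\}$,*
$$\liminf_{t\to\infty}\lambda_{\min}(V_t)/\Lambda_t>0\qquad\text{and}\qquad\|\tilde\theta_t\|^2=O(L_t/\Lambda_t).$$

*2) Let $\sigma_k=k^{-\epsilon/2}$ for $k\ge1$, with $0\le\epsilon<1/r$. Suppose that $k_t=O(t)$ and $L_t=O(\log t)$ a.s. Then RLS is strongly consistent, and $\|\tilde\theta_t\|^2=O(\log t/t^{\alpha})$ a.s. with*
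$$\alpha=\max\big\{1-(r+q-1)\epsilon,\ (1-r\epsilon)\gamma^{(q-1)J^{q-1}}\big\}>0 .$$

*3) Under the conditions of 2), suppose also that either (A2) holds or some $I_w$ has positive lower density. Then*
$$\|\tilde\theta_t\|^2=O\big(\log t/t^{\alpha^*}\big)\quad\text{a.s.} \tag{6}$$

*Proof* 1) Since $L_t>1$, we may assume $\Lambda_t\to\infty$. If the inputs have a deterministic bound, Lemma 4 verifies the hypothesis of Lemma 2 with $\rho_i=F_z(s_i)$, and Lemma 1 gives the rate.

In general, project each random variable $u_k^c$ onto $[-n,n]$ and regenerate the outputs from (1). The new control satisfies (A3′), and the two systems agree on $\{\sup_k|u_k^c|\le n\}$. Let $n\to\infty$.

2) We have $s_i\ge c_0i^{-\epsilon/2}$. Since $F_z(s)\ge s^{r+q-1}$, it follows that $\Lambda_t\ge ct^{1-(r+q-1)\epsilon}$. Next, concatenating the vectors $z$ of all the words can only decrease $F_z$. Thus
$$\Lambda_t\ge H_{(q-1)J^{q-1}}(\{1,\dots,t\}).$$
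Apply Lemma 5 and part 1).

3) Lemma 5, with $n=q-1$ and $I=\mathbb N$ or $I=I_w$, gives $\Lambda_t\ge ct^{\alpha^*}$. ∎

**Remark 2** The density condition in 3) holds for periodic switching. It also holds a.s. for irreducible Markov switching independent of the noise and dither. By Bernoulli's inequality, for $0<\epsilon<1/r$,
$$\alpha^*\ge1-(r+q-1)\epsilon>1-(Jp+q)r\epsilon .$$
Hence both 2) and 3) strictly improve the exponent of [1], for all $J,p,q,r$.

To show sharpness, take any $J\ge2$, any $p,q,r$, any dither law allowed by (A3′), and $\sigma_k=k^{-\epsilon/2}$. Let $k_t=(p+q+1)t$, and consider
$$y_{k+1}=\begin{cases}\sum_{d=1}^qb_d\,u_{k+1-d}^r+\xi_{k+1},&\lambda_k=j,\\ \xi_{k+1},&\lambda_k\ne j.\end{cases} \tag{7}$$
The noise is i.i.d. with density $f(x)=\frac32(1-|x|)^2$ on $[-1,1]$. This system satisfies (A1), (A2) and (A4), as well as the noise and stability hypotheses of [1].

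An estimator $\hat b_t$ of $b\in\mathbb R^q$ is any measurable function of the data up to time $k_t+1$. It may use knowledge of everything in (7) except $b$.

**Theorem 3** *For System (7), the following hold.*

*1) Let $0<\epsilon<1/r$. There is a uniformly bounded control, depending only on time and past inputs, with the following property. For every estimator and Lebesgue-almost every $b$, the sequence $t^{\alpha^*}\|\hat b_t-b\|^2$ does not tend to zero in probability.*

*2) Let $0<\epsilon<1/r$ and $q\ge2$. There is a uniformly bounded control satisfying (A3′) for which the RLS error obeys*
$$0<\limsup_{t\to\infty}\frac{t^{\alpha^*}\|\tilde\theta_t\|^2}{\log t}<\infty\quad\text{a.s.}$$

*3) If $\epsilon>1/r$ and $u_k^c=0$, no estimator is consistent for all $b$.*

*Proof* See the Appendix. ∎

## 5 Example

The system simulated in [1] has $J=p=q=2$, $r=3$, alternating subsystems and uniform noise. The transition matrix of its autoregressive part over one period has trace $0.45$ and determinant $0.042$, so (A4) holds.

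The exponent of [1] is $1-18\epsilon$, for $\epsilon<1/36$. Theorem 2 gives $(1-3\epsilon)^2/(1-2\epsilon)$, for $\epsilon<1/3$ and every bounded control. The table evaluates the two formulas.

| $\epsilon$ | exponent in [1] | $\alpha^*$ |
|---|---|---|
| 0.002 (used in [1]) | 0.964 | 0.992 |
| 0.025 | 0.550 | 0.901 |
| 0.1 | not covered | 0.613 |
| 0.25 | not covered | 0.125 |

The last column remains valid for Gaussian noise.

## 6 Concluding Remarks

Under the assumptions of Theorem 2, part 3), and for $0<\epsilon<1/r$, the worst-case exponent under diminishing excitation is $\alpha^*$. For $q\ge2$, (6) is the exact worst-case rate of RLS. The upper bounds in both cases allow unbounded noise, which answers a question of [1].

Several questions remain. We have not treated $\epsilon=1/r$. If (A2) fails and no word has positive lower density, we prove consistency for all $\epsilon<1/r$ but do not determine the best exponent. We do not know whether another estimator can remove the logarithm, or whether RLS needs it when $q=1$. Finally, our lower bounds use gaps between visits, so a system without switching may admit a better exponent.

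## 7 Appendix

### 7.1 Proof of Lemma 4

Call $X$ *$(\rho,\pi)$-spread given $\mathcal A$* if $P(|X-Z|\le\rho\,|\,\mathcal A)\le\pi$ a.s. for every $\mathcal A$-measurable $Z$. Let $\omega(x)$ be the supremum of $P(\varepsilon_0\in I)$ over intervals $I$ of length $x$. The dither has no atoms, so $\omega(x)\to0$ as $x\to0$.

Let $Q$ be a polynomial of degree at most $r$ without constant term, and let $\|Q\|$ be the Euclidean norm of its coefficients. There is $c_1=c_1(r,U)>0$ such that
$$\operatorname{osc}_IQ:=\sup_IQ-\inf_IQ\ge c_1\|Q\|\,|I|^r\quad\text{for all intervals }I\subset[-U,U]. \tag{8}$$
Indeed, if $x_0$ is the left endpoint of $I$, the polynomial $x\mapsto Q(x_0+|I|x)-Q(x_0)$ has coefficient norm at least $c\|Q\||I|^r$. This norm is equivalent to the supremum norm on $[0,1]$.

**Lemma 6** *Let $\mathcal A\subset\mathcal B$, let $X$ and $u^c$ be $\mathcal B$-measurable, and let $\varepsilon$ have the dither law and be independent of $\mathcal B$. Suppose $u=u^c+\sigma\varepsilon\in[-U,U]$ and $\tau=\|Q\|>0$. Then the following hold given $\mathcal A$.*

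*a) For every $\rho'>0$, the variable $X+Q(u)$ is $\big(\rho',\ r\,\omega(\sigma^{-1}(2\rho'/(c_1\tau))^{1/r})\big)$-spread.*

*b) Suppose $X$ is $(\rho,\pi)$-spread and $0<\rho'\le\rho/2$. Put $B=\frac12(c_1\tau)^{1/r}\rho^{1-1/r}$. Then $X+Q(u)$ is $\big(\rho',\ 2r\max\{\pi,\omega(2\rho'/(\sigma B))\}\big)$-spread.*

*Proof* Let $A=\{|X+Q(u)-Z|\le\rho'\}$, with $Z$ measurable with respect to $\mathcal A$.

a) Split $[-U,U]$ into at most $r$ intervals on which $Q$ is monotone. On each of them, by (8), the event $A$ confines $u$ to a $\mathcal B$-measurable interval of length at most $(2\rho'/(c_1\tau))^{1/r}$. Now condition on $\mathcal B$.

b) Split $[-U,U]$ into at most $2r-1$ deterministic intervals $I$, on each of which either $|Q'|\ge B$ or $|Q'|\le B$.

If $|Q'|\ge B$ on $I$, then $A\cap\{u\in I\}$ confines $u$ to a $\mathcal B$-measurable interval of length at most $2\rho'/B$. Its conditional probability is at most $\omega(2\rho'/(\sigma B))$.

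If $|Q'|\le B$ on $I$, put $o=\operatorname{osc}_IQ$. By (8),
$$o\le B|I|\le\tfrac12\rho^{1-1/r}o^{1/r},$$
which forces $o\le\rho$. Thus $Q(I)$ lies within $\rho/2$ of a deterministic point $x_I$. The event $A\cap\{u\in I\}$ implies $|X+x_I-Z|\le\rho$, which has conditional probability at most $\pi$ given $\mathcal A$.

Summing over the intervals proves b). ∎

*Proof of Lemma 4* Write $k=k_i$, $s=s_i$, and
$$\delta^\top\varphi_i=\sum_{d=0}^{p-1}\chi_dy_{k-d}+\sum_{d=0}^{q-1}Q_d(u_{k-d}).$$
Every input in this expression has dither amplitude at least $s$. Put $K_1=\max_{|x|\le U}\|g(x)\|$, so that $|Q_d(u_{k-d})|\le K_1\|Q_d\|$.

**Step 1: all input coefficients are small.** Suppose $\|Q_d\|\le\kappa$ for all $d$, where $\kappa$ is a small constant. Then $\|\chi\|$ is bounded below. By (3) and Lemma 3, the output sum has modulus at least a constant, with conditional probability bounded below. The input sum has modulus at most $qK_1\kappa$. Since $F_z\le1$, the assertion follows when $\kappa$ is small enough.

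**Step 2: some $\|Q_d\|>\kappa$, and (A2) holds.** Condition on $\mathcal A=\mathcal F_{k-h}$. Add the terms in chronological order, placing $y_n$ before $u_n$. Put $\pi_0=\frac12(4r)^{-q}$. By Lemma 6a), the partial sum ending with $Q_d(u_{k-d})$ is $(cs^r,\pi_0)$-spread.

Suppose inductively that, at every visit, the current partial sum $X$ is $(\rho(s),\pi)$-spread, where $\rho=cF_z$. Here $z$ depends only on $\delta$, and $c,\pi$ depend on neither $\delta$ nor the visit. The function $\rho$ is positive, increasing and left-continuous, and $\rho(s)/s^r$ is nondecreasing.

*Adding an output term $\chi y_n$.* Suppose first that $|\chi|\le\eta\rho(s)$, with $\eta=\eta(\pi)$ small. By (3) and Chebyshev's inequality, $|\chi Y_n|>\rho(s)/2$ has conditional probability at most $\pi$. The new sum is therefore $(\rho(s)/2,2\pi)$-spread.

Suppose instead that $|\chi|>\eta\rho(s)$. The new sum is $\chi\xi_n$ plus an $\mathcal F_{n-1}$-measurable variable, so by (A2) it is $(\eta'\rho(s),\pi)$-spread for some $\eta'=\eta'(\pi)>0$. In both cases the induction continues with the same $z$, a smaller $c$, and $2\pi$ in place of $\pi$.

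*Adding an input term $Q(u_n)$.* If $Q=0$, append $0$ to $z$. Otherwise let $\tau=\|Q\|$ and
$$z'=\sup\{x\in(0,1]:\rho(x)\le2K_1\tau\}.$$
This number does not depend on the visit. By left-continuity, $\rho(z')\le2K_1\tau$.

If $s>z'$, then $|Q(u_n)|<\rho(s)/2$, and the new sum is $(\rho(s)/2,\pi)$-spread.

If $s\le z'$, the number $B$ of Lemma 6b) satisfies
$$\sigma_nB\ \ge\ c_2\,s\,\rho(s)\Big(\frac{\rho(z')}{\rho(s)}\Big)^{1/r}\ \ge\ c_2\,z'\rho(s),\qquad c_2=\tfrac12\Big(\frac{c_1}{2K_1}\Big)^{1/r}.$$
Choose $\eta\le1/2$ with $\omega(2\eta/c_2)\le\pi$. Lemma 6b), with $\mathcal B=\mathcal A\vee\mathcal G_n$, shows that the new sum is $(\eta z'\rho(s),2r\pi)$-spread. Thus the induction continues with $z'$ appended to $z$, a smaller $c$, and $2r\pi$ in place of $\pi$.

There are at most $q-1$ additions of each kind. After padding $z$ with zeros, we find that $\delta^\top\varphi_i$ is $(cF_z(s),1/2)$-spread. This proves the lemma under (A2).

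**Step 3: without (A2).** For $n\le k$, let $y_n^\circ$ be the output of (1) when $g(u_m)$ is replaced by $0$ for $m>k-q$, with everything else unchanged. The difference $y_n-y_n^\circ$ is linear in those $g(u_m)$, with coefficients determined by the word $w$. Hence
$$\delta^\top\varphi_i=\sum_d\chi_dy_{k-d}^\circ+\sum_dQ_d^w(u_{k-d}),\qquad\|Q_d^w-Q_d\|\le C\|\chi\|.$$
The variables $y_n^\circ$ also satisfy (3). If all $\|Q_d^w\|\le\kappa$ with $\kappa$ small, then $\|\chi\|$ is bounded below and Step 1 applies.

Otherwise, repeat Step 2 with
$$\mathcal A=\sigma\{\xi_n\text{ for all }n;\ \varepsilon_m\text{ for }m\le k-q\}.$$
The $y_n^\circ$ are $\mathcal A$-measurable, so no output steps are needed. The input steps remain valid, because $\varepsilon_n$ is independent of $\mathcal A\vee\mathcal G_n$ for $n>k-q$. The resulting $z$ depends only on $\delta$ and $w$. Since $\mathcal F_{k-h}\subset\mathcal A$, the assertion follows. ∎

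### 7.2 Proof of Theorem 3

In (7), the output entries of $\varphi_t$ are noise values, distinct from all the $e_i$. Different regressors use disjoint sets of noise and dither times.

**The control.** Let $0<\epsilon<1/r$. For $1\le l\le q$, write
$$u_{t,l}=u_{k_t-q+l},\qquad v_{t,l}=\sigma_{k_t-q+l}\,(\varepsilon_{k_t-q+l}+2\bar\varepsilon).$$
Then $ct^{-\epsilon/2}\le v_{t,l}\le Ct^{-\epsilon/2}$. At all other times the control is zero.

Choose integers $0=T_0<T_1<\cdots$ with $T_1$ large and $T_{n-1}\le\log T_n$. We define the inputs on one cycle $T'<t\le T$, where $T'=T_{n-1}$ and $T=T_n$. No constant below depends on the cycle. Put
$$\Lambda=T^{\alpha^*},\qquad m_l=T^{\gamma^{q-l}},\qquad z_l=m_l^{-\epsilon/2},\qquad \Pi_l=z_1\cdots z_{l-1}\qquad(1\le l\le q),$$
and $m_0=T'$.

Let $\kappa_t\in[1/2,3/2]$ be $\mathcal F_{k_{t-1}+1}$-measurable gains, specified later, with $\kappa_t=1$ for $t\le m_1$. Put $\tau_{t,2}=\kappa_tz_1^r$, and $\tau_{t,l+1}=\Pi_lz_l^r$ for $l\ge2$. Define $u_{t,1}=v_{t,1}$, $R_{t,1}=u_{t,1}^r$, and for $1\le l<q$,
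$$u_{t,l+1}=\begin{cases}v_{t,l+1},&t\le m_l,\\ (R_{t,l}/\tau_{t,l+1})^{1/r}+v_{t,l+1},&t>m_l,\end{cases}\qquad R_{t,l+1}=\tau_{t,l+1}u_{t,l+1}^r-R_{t,l}.$$

Let $m_{l-1}<t\le m_l$ and $s=t^{-\epsilon/2}$. We claim that $0\le R_{t,i}\le C\Pi_is^r$ for $i\le l$. This is clear for $i=1$. If it holds for some $i<l$, then $x=(R_{t,i}/\tau_{t,i+1})^{1/r}$ satisfies $x\le Cs/z_i\le C$, and
$$0\le R_{t,i+1}=\tau_{t,i+1}\big((x+v_{t,i+1})^r-x^r\big)\le C\Pi_iz_i^r(s/z_i)^{r-1}s=C\Pi_{i+1}s^r .$$
This proves the claim, and shows that the control is well defined and uniformly bounded. Each remaining input contributes at most $C\Pi_ls^r$, so $|R_{t,q}|\le C\Pi_ls^r$.

Define the vector $\delta(\kappa)$ by
$$\delta(\kappa)^\top\varphi_t=u_{t,1}^r-\kappa z_1^ru_{t,2}^r+\sum_{l=2}^{q-1}(-1)^l\Pi_lz_l^ru_{t,l+1}^r,$$
keeping only the first term if $q=1$. On the current cycle, $\delta(\kappa_t)^\top\varphi_t=\pm R_{t,q}$. The earlier cycles contain at most $\log T$ regressors, all bounded. By (5), on every sample path,
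$$\sum_{t\le T}\big(\delta(\kappa_t)^\top\varphi_t\big)^2\le C\log T+C\sum_{l=1}^q\Pi_l^2m_l^{1-r\epsilon}\le C\Lambda. \tag{9}$$

**Proof of 1).** Take $\kappa_t\equiv1$. The inputs are then independent of the noise, and their law does not depend on $b$. Let $\Delta_n$ be the change in $b$ that changes $\theta$ by $\eta\Lambda^{-1/2}\delta(1)$. Then $\|\Delta_n\|\ge\eta\Lambda^{-1/2}$ and $\Delta_n\to0$.

Since $\sqrt f$ is Lipschitz with compact support,
$$\int\big(\sqrt{f(x+a)}-\sqrt{f(x)}\big)^2dx\le Ca^2 .$$
Given the inputs, the outputs are independent, and squared Hellinger distance is subadditive over products. By (9), the laws of the data up to time $k_T+1$ under $b$ and $b+\Delta_n$ are therefore at total variation distance at most $C\eta$. Fix $\eta$ so that this is at most $1/2$.

The function $\phi_n(b)=P_b(\|\hat b_{T_n}-b\|\ge\|\Delta_n\|/2)$ then satisfies
$$\phi_n(b)+\phi_n(b+\Delta_n)\ge\tfrac12\quad\text{for all }b.$$
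Suppose that $\phi_n\to0$ on a set $A$ of finite positive Lebesgue measure. Integrating over $A\cap(A-\Delta_n)$ gives
$$2\int_A\phi_n\ge\tfrac12|A\cap(A-\Delta_n)|\longrightarrow\tfrac12|A|,$$
which contradicts dominated convergence. This proves 1).

**Proof of 3).** Here $\sum_tu_{k_t}^{2r}\le C$. By the same Hellinger bound, two sufficiently close distinct values of $b_1$ give data laws at total variation distance at most $1/2$ for every horizon. No estimator can be consistent at both.

**Proof of 2).** The upper bound is Theorem 2. For the lower bound we let the gain record past noise, an idea related to the inconsistency example of Lai and Wei [12].

All probabilities below are conditional on the earlier cycles, that is, on $\mathcal F_{k_{T'}+1}$, and all bounds are uniform in that history. The earlier cycles contribute only $O(\log T)$ to the sums considered.

Put
$$M=m_1(m_2/m_1)^\epsilon,\qquad W=(m_1,M]\cap\mathbb N,\qquad\mu=(\Lambda/\log T)^{1/2},\qquad x_t=(z_1u_{t,2})^r .$$
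For large $T$ we have $M\le m_2/2$ and $\log(M/m_1)\ge c\log T$. On the current cycle, $0\le x_t\le Ct^{-r\epsilon/2}$, and $x_t\ge ct^{-r\epsilon/2}$ when $t>m_1$.

Let $\kappa_t$ be the projection onto $[1/2,3/2]$ of the martingale
$$\hat\kappa_t=1-\mu\sum_{i\in W,\ i<t}i^{r\epsilon-1}x_ie_i .$$
Write $\hat\kappa_*$ and $\kappa_*$ for their constant values when $t>M$. For $t\in W$,
$$E(\hat\kappa_t-\hat\kappa_*)^2\le C\mu^2t^{r\epsilon-1}. \tag{10}$$
Since $m_1^{1-r\epsilon}=\Lambda$, the total variance of $\hat\kappa$ is $O(1/\log T)$. By Doob's inequality, the projection is never active, with probability tending to one.

Set $\delta=\delta(\kappa_*)$ and $\|\psi\|_V^2=\psi^\top V_T\psi$.

*Step 1: the noise sum is large in the direction $\delta$.* We have
$$\delta^\top\varphi_t=\delta(\kappa_t)^\top\varphi_t+(\kappa_t-\kappa_*)x_t .$$
From (9), (10) and $\sum_{t\le m_1}x_t^2\le C\Lambda$ it follows that
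$$E\|\delta\|_V^2\le C\Lambda+C\mu^2\sum_{t\in W}t^{-1}\le C\Lambda. \tag{11}$$

The martingale sums $\sum_{t\le T}\delta(\kappa_t)^\top\varphi_te_t$ and $\sum_{t\le m_1}x_te_t$ are $O_P(\sqrt\Lambda)$. When the projection is inactive, the remaining part of $\delta^\top(S_T-S_0)$ equals
$$\sum_{t\in W}(\kappa_t-\kappa_*)x_te_t=\mu\sum_{i\in W}i^{r\epsilon-1}x_i^2e_i^2+\mu\sum_{i\in W}i^{r\epsilon-1}x_ie_i\sum_{t\in W,\,t<i}x_te_t .$$
The last term is a martingale sum with variance at most $C\mu^2\sum_{i\in W}i^{-1}\le C\Lambda$. The first term on the right is at least $c\mu\sum_{i\in W}e_i^2/i$. The sum $\sum_{i\in W}e_i^2/i$ has mean at least $c\log T$ and bounded variance. Hence, with probability tending to one,
$$\delta^\top S_T\ge c\sqrt{\Lambda\log T}. \tag{12}$$

*Step 2: the noise sum is moderate on a complement of $\delta$.* Write a vector $\psi\in\mathbb R^D$ in terms of its output coefficients $\chi$ and the coefficients $\psi_{l,n}$ of $u_{t,l}^n$. Let $\mathbb H=\{\psi:\psi_{1,r}=0\}$. We show that
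$$\Gamma:=\sup_{0\ne\psi\in\mathbb H}\frac{|\psi^\top S_T|}{\|\psi\|_V}=O_P(1). \tag{13}$$

The variables $e_t$, $M<t\le T$, are independent of $\varphi_1,\dots,\varphi_T$. Hence
$$E\|V_T^{-1/2}(S_T-S_{\lfloor M\rfloor})\|^2\le D,$$
and it remains to treat $S_{\lfloor M\rfloor}$.

Put $\bar\psi_{2,n}=z_1^{-n}\psi_{2,n}$, and $\bar\psi_{l,n}=\psi_{l,n}$ for $l\ne2$. Define
$$N(\psi)=M\|\chi\|^2+\sum_{l,n}M^{1-n\epsilon}\bar\psi_{l,n}^2 .$$
For $T'<t\le M$, the variables $z_1u_{t,2}$ and $u_{t,l}$, $l\ne2$, are $O(t^{-\epsilon/2})$. Coordinatewise second moments and the Cauchy–Schwarz inequality give
$$\sup_{\psi\ne0}|\psi^\top S_{\lfloor M\rfloor}|/N(\psi)^{1/2}=O_P(1).$$
So it suffices to prove that $\|\psi\|_V^2\ge cN(\psi)$ on $\mathbb H$, with probability tending to one.

Condition further on $\mathcal F_{k_{\lfloor M\rfloor}+1}$, which fixes $\kappa_*$. The regressors with $m_2/2<t\le m_2$ are now independent. For these visits,
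$$z_1u_{t,2}=\kappa_*^{-1/r}v_{t,1}+z_1v_{t,2},\qquad u_{t,l}=v_{t,l}\quad(l\ne2).$$
Thus $\psi^\top\varphi_t$ is a polynomial of degree at most $r$ in $p$ noise values and the $q$ variables $\zeta_l=\varepsilon_{k_t-q+l}+2\bar\varepsilon$. These variables are independent, bounded and nonatomic, with a fixed joint law. The $L^2$ norm, the essential supremum and the coefficient norm of such a polynomial are therefore equivalent.

All the dither amplitudes involved are comparable to $s=m_2^{-\epsilon/2}$. Let $\mathcal Q(\psi)$ be the squared coefficient norm when they are all replaced by $s$. Each coefficient changes by a factor bounded above and below, so
$$E(\psi^\top\varphi_t)^2\ge c\,\mathcal Q(\psi),\qquad(\psi^\top\varphi_t)^2\le C\mathcal Q(\psi).$$
The monomials $\zeta_1^n$ and $\zeta_1^{n-1}\zeta_2$ have the coefficients
$$s^n\big(\bar\psi_{1,n}+\kappa_*^{-n/r}\bar\psi_{2,n}\big)\qquad\text{and}\qquad n\kappa_*^{-(n-1)/r}z_1s^n\bar\psi_{2,n}.$$
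For $l\ge3$, the monomial $\zeta_l^n$ has the coefficient $s^n\bar\psi_{l,n}$. Using $\bar\psi_{1,r}=0$, we obtain on $\mathbb H$
$$\mathcal Q(\psi)\ge c\Big(\|\chi\|^2+\sum_l\Big[s^{2r}\bar\psi_{l,r}^2+z_1^2\sum_{n<r}s^{2n}\bar\psi_{l,n}^2\Big]\Big).$$

Apply Chebyshev's inequality to the entries of the Gram matrix of these regressors in a $\mathcal Q$-orthonormal basis of $\mathbb H$. With probability tending to one, $\|\psi\|_V^2\ge cm_2\mathcal Q(\psi)$ for all $\psi\in\mathbb H$.

Finally, $m_2\ge M$ and $m_2s^{2r}\ge M^{1-r\epsilon}$. For $n<r$, (5) gives
$$m_2z_1^2s^{2n}=m_1^{1-n\epsilon}(m_2/m_1)^{(r-n)\epsilon}\ge M^{1-n\epsilon}.$$
Hence $m_2\mathcal Q\ge cN$ on $\mathbb H$, which proves (13).

*Step 3: conclusion.* Since $\delta_{1,r}=1$, we can write $\tilde\theta_T=\vartheta\delta+\psi$, where $\psi\in\mathbb H$ and $\vartheta$ is a coordinate of $\tilde\theta_T$. Multiplying (2) by $\psi^\top$ gives $\|\psi\|_V\le\Gamma+|\vartheta|\,\|\delta\|_V$. Multiplying (2) by $\delta^\top$ then gives
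$$\delta^\top S_T\le2|\vartheta|\,\|\delta\|_V^2+\Gamma\|\delta\|_V .$$

By (11)–(13), there is $c>0$ such that, in every sufficiently late cycle,
$$\|\tilde\theta_T\|^2\ge\vartheta^2\ge c\,\frac{\log T}{T^{\alpha^*}}$$
with conditional probability at least $1/2$. By Lévy's conditional Borel–Cantelli lemma, this occurs in infinitely many cycles a.s. ∎
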